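\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\title{Endogenous games without a principal:\\ a folk theorem for randomized side-payments\\ among five or more agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an endogenous game, agents make one round of simultaneous binding offers of outcome-contingent side-payments and then play the game that results. An offer cannot refer to other offers, cannot be refused and cannot destroy money, and its size is unlimited. We determine the payoffs that such offers sustain in any finite game with at least five players and transferable utility, provided that offers may be randomized and that each player controls enough variables that do not affect payoffs. Subgame perfect equilibria then always exist, and the closure of their payoffs is the set of all feasible payoffs that give every player at least his minmax value. In particular, agents can come arbitrarily close to efficiency without an external authority. The proof builds juries that a deviator cannot profitably bribe, even though he collects half of their fines. The theorem applies to goal-directed agents whose boost factors are fixed before the offers, and to agents with lexicographic preferences whose goals depend only on their own choices. We show that it fails with two players, and that it fails without the payoff-irrelevant variables. The cases of three and four players remain open.
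\end{abstract}

\section{Introduction}

A society of self-interested agents can be steered from outside, by a principal who taxes outcomes \cite{WEKL}. It can also be steered from inside, by agents who promise one another money before they act. The second possibility is modelled by the \emph{endogenous games} of Jackson and Wilkie \cite{JW}. Turrini \cite{T} extended these to goal-directed agents and asked which outcomes can be reached with no principal. He observed that a tax can reproduce any given side-payment, but that a side-payment, unlike a tax, has to be chosen in equilibrium. How much of the principal's power the agents can reproduce is thus a real question, even when no goal interferes with the use of money.

Jackson and Wilkie analyze deterministic offers. With two players they characterize the supportable outcomes and find that efficiency can be unattainable. With three or more they show that every pure Nash equilibrium survives, and give further sufficient conditions based on comparison with a Nash equilibrium. To our knowledge, no explicit description of all supportable payoffs is known with more than two players.

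Later efficiency results change the rules. Payments need consent in \cite{Yamada,EP}. In \cite{GOC} they are pledged over many capped rounds and may be burnt, and the target must improve on a non-degenerate Nash equilibrium. In \cite{LFO} the solution concept is weakened or a mediator is added. Folk theorems are known for commitments that can refer to one another \cite{Tenn,KKLS,PS}, and for mechanisms that learn of deviations from a majority of reports \cite{Yamashita}. In an endogenous game, however, an offer depends only on the outcome, and anyone who reports a deviation can be bribed without limit.

We prove a folk theorem for one round of unilateral, unbounded offers (Theorem~\ref{main}). It assumes at least five players, lets them randomize their offers, and gives each of them some \emph{spare variables}, like the atoms of a boolean game that occur in no goal and carry no cost. The equilibria are exact, and their payoffs approximate the target.

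\paragraph{Motivating example}
Five robots control one light each, and each earns the number of lights that are on. Robot $a$ also bears a cost of $3$ when its own light is on. In the only Nash equilibrium $a$ leaves its light off and everyone earns $4$. With all lights on, and a payment of $0.6$ from each of the others to $a$, everyone would earn $4.4$.

To keep robot $b$ from withholding its payment, the other four might arrange a vote, using their spare variables. Dissent from the majority is fined, and a unanimous conviction makes them switch their lights off. This meets two difficulties. First, $b$ can promise a huge reward to anyone who votes for acquittal while somebody else votes for conviction. Acquittal becomes dominant and the reward is never paid, as in $k$-implementation \cite{MT}. Second, fines must go to somebody, and whoever receives them would like to engineer a split vote.

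\medskip
The proof has one idea for each difficulty.
\begin{itemize}
\item With small probability a juror signs a \emph{rigid} contract, under which he does not follow his colleagues. Near a conviction, rigid and ordinary jurors have almost the same incentives. A bribe that prevents conviction by ordinary jurors must therefore actually be paid to rigid ones.\footnote{Rigid jurors recall the commitment types of reputation models \cite{KW}. Here they are chosen in equilibrium and are publicly observed before play.}
\item Votes can be \emph{soft} or \emph{firm}. We give a schedule of fines for three jurors under which splitting the vote costs a briber as much as he collects, up to an error that can be made negligible.
\end{itemize}

\paragraph{Paper Structure}
Section~\ref{sec:model} gives the model and states the theorem. Section~\ref{sec:contracts} constructs the offers, and Section~\ref{sec:eq} shows that they form an equilibrium. Section~\ref{sec:int} draws consequences for taxation and for goal-directed agents. Section~\ref{sec:var} treats two players and games without spare variables. Section~\ref{sec:conc} concludes.

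\section{Strategic games and side-payments}\label{sec:model}

Let $\G=(N,\{\Sigma_i\}_{i\in N},\pi)$ be a finite strategic game, with $N=\{1,\dots,n\}$ and $s=\max_i|\Sigma_i|$. Players are numbered modulo $n$. Payoffs extend to profiles $\delta$ of independent mixed strategies by expectation. We write $W=\sum_i\pi_i$ for the welfare.

\begin{definition}[Spare variables]
The game $\G[\nu]$ has strategy sets $A_i=\Sigma_i\times\{0,1\}^\nu$ and the payoffs of $\G$, which do not depend on the added variables. We put $A=\prod_iA_i$.
\end{definition}

Spare variables are set at the same time as the other choices. They add no round of communication.

\begin{definition}[Side-payments \cite{JW}]
A \textbf{transfer} of player $i$ is a function $\tau_i:A\times N\to\R_+$ with $\tau_i(\cdot,i)=0$. A profile $\tau$ of transfers turns the payoff of $i$ at $a\in A$ into
\[\pi_i(a)+\sum_j\tau_j(a,i)-\sum_j\tau_i(a,j).\]
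\end{definition}

The players choose transfers simultaneously, observe them, and play the updated game.

\begin{definition}[Solution]
A \textbf{solution} of $\G[\nu]$ consists of independent distributions $\mu_i$ over transfers, with finite means, and a Borel map $\tau\mapsto\delta(\tau)$ such that:
\begin{enumerate}
\item for every $\tau$, $\delta(\tau)$ is a mixed Nash equilibrium of the updated game;
\item no player raises his expected payoff by replacing $\mu_i$ with any transfer $\tau_i$.
\end{enumerate}
\end{definition}

So a solution is a subgame perfect equilibrium of the two-phase game. The solutions considered in \cite{T} have deterministic transfers.

The \textbf{minmax value} of $i$ is $m_i=\min_{\delta_{-i}}\max_{\sigma_i}\pi_i(\sigma_i,\delta_{-i})$. The feasible and individually rational payoffs are
\[V(\G)=\Big\{u\in\R^N:\ u_i\ge m_i\text{ for all }i,\quad \min W\le\sum_iu_i\le\max W\Big\}.\]

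\begin{theorem}[Folk theorem]\label{main}
Let $n\ge5$ and $\nu\ge8n+\lceil\log_2s\rceil$.
\begin{enumerate}
\item Let $\delta^*$ be a mixed profile of $\G$, and let $u$ satisfy $\sum_iu_i=W(\delta^*)$ and $u_i>m_i$ for all $i$. For every $\epsilon>0$, $\G[\nu]$ has a solution that gives each $i$ a payoff within $\epsilon$ of $u_i$. In it, with probability at least $1-\epsilon$ over the transfers, the players go on to play $\delta^*$ in $\G$.
\item $\G[\nu]$ has a solution, and the closure of the set of solution payoffs is $V(\G)$.
\end{enumerate}
\end{theorem}

In a boolean game where each agent controls at most $r$ atoms, $8n+r$ spare atoms each are enough.

We use three standard facts \cite{vdD}. Sets defined by first-order formulas over the real field are semialgebraic. In a semialgebraic family of subsets of $\R$, the number of connected components is bounded. A semialgebraic correspondence with nonempty values has a semialgebraic, hence Borel, selection.

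\section{Endogenous games with juries}\label{sec:contracts}

Fix $\delta^*$, $u$ and $\epsilon$ as in part 1 of the theorem. By translating payoffs and rescaling them by a common factor, assume $0\le\pi_i\le1$. By shrinking $\epsilon$, assume $\epsilon\le1$ and $4\epsilon\le u_i-m_i$ for all $i$.

\subsection{Verdicts}

Each pair $e$ of players has a \textbf{jury} of three players outside $e$. This is where $n\ge5$ is needed. For $e=\{i',i\}$ with $i'<i$, take the first three players after $i$ in cyclic order, skipping $i'$. There are $q=3\binom n2$ \textbf{seats} in all, and each player holds at most $4n$ of them.

In each of his seats a player uses two spare variables to cast a \textbf{vote} $x=(c,f)$. It names a party $c\in e$, and it is \emph{soft} if $f=0$ and \emph{firm} if $f=1$. Each player $j$ also encodes a \textbf{guess} $y_j\in\{1,\dots,s\}$. The prescribed transfers ignore any remaining variables.

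The \textbf{bench} of $i$ consists of the $3(n-1)$ seats in the juries of the pairs that contain $i$. None of them is held by $i$. Player $i$ is \textbf{convicted} at an outcome if every vote on his bench is $(i,1)$. Any two benches share a jury, so at most one player is convicted.

\subsection{Sentences}

The following \textbf{sentence payments} depend on who is convicted.

\paragraph{Nobody is convicted}
Each $j$ pays $j+1$ the amount $\pi_j(\sigma_j,\delta^*_{-j})+c_j$. The constants $c_j\ge0$ satisfy $c_j-c_{j-1}=\pi_{j-1}(\delta^*)-u_j$, which is possible because the right-hand sides sum to zero. When the others play $\delta^*_{-j}$, every choice of $\sigma_j$ then yields $j$ exactly $u_j$.

\paragraph{Player $i$ is convicted}
Let $p^i$ be a profile of the others that attains $m_i$. Identify $\Sigma_j$ with a subset of $\{1,\dots,s\}$. Arrange $N\setminus\{i\}$ in a cycle, and write $j^+$ and $j^-$ for the successor and predecessor of $j$. Each $j\ne i$ pays $j^+$ the amount
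\[L\big(1+\mathbf 1[\sigma_j=y_{j^+}]-p^i_j(y_{j^+})\big),\qquad L=ns/\epsilon .\]
Player $i$ pays and receives nothing. These are bets of the generalized matching pennies kind (cf.\ \cite{DGP}), which push $j$ towards $p^i_j$.

Choose $C\ge1$ such that, at every outcome, the sum of all sentence payments is at most $C-1$.

\subsection{Fines}

Let $R\ge48^2$. For a juror who votes $x=(c,f)$ while his colleagues vote $x'=(c',f')$ and $x''=(c'',f'')$, put
\[
\phi(x;x',x'')=\begin{cases}
R^{\,4f+3f'+3f''-1}&\text{if }c'=c''\ne c,\\
1&\text{if }f=0\text{ and }x'=x''=(c,1),\\
0&\text{otherwise.}
\end{cases}
\]
For $c\in e$ let $\phi_c(x)=\phi(x;(c,1),(c,1))$. If $\bar c$ is the other party, then
\[\phi_c(c,1)=0,\qquad\phi_c(c,0)=1,\qquad\phi_c(\bar c,0)=R^5,\qquad\phi_c(\bar c,1)=R^9 .\]

Each seat has four \textbf{weights} $\theta(x)\in[1,2]$, one per vote. It is either \textbf{open} or \textbf{rigid against} one party $c\in e$. With $M$ a scale fixed below, its holder pays the \textbf{fine}
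\[M\theta(x)\phi(x;x',x'')\ \text{ if the seat is open},\qquad M\theta(x)\phi_c(x)\ \text{ if it is rigid against }c .\]
Half of the fine goes to each member of $e$. Thus \emph{the fines that a player receives never depend on his own strategy}.

The next lemma says that the three jurors' smallest available fines add up to hardly more than half of the fines they actually pay.

\begin{lemma}[Split votes]\label{jury}
Take a jury with any weights, any open or rigid seats, and any independent mixed votes. Let $MF_j$ be the expected fine of juror $j$, and $Mg_j$ the least expected fine he can obtain by changing his vote. With $F=\sum_jF_j$,
\[\sum_jg_j\le F/2+6/R .\]
\end{lemma}

\begin{proof}
A rigid juror has $g_j=0$. Let $j$ be open, with colleagues $k,\ell$. Call the parties $+$ and $-$, so that $j$ names $+$ with probability at least $1/2$. For each juror $r$ put
\[S_r^\pm=\E\big[\mathbf 1[c_r=\pm]R^{3f_r}\big],\qquad \hat S_r^\pm=\E\big[\mathbf 1[c_r=\pm]R^{4f_r}\big].\]
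Then $S_r^\pm\le\hat S_r^\pm$, $S_r^\pm\le R^3$ and $S_j^+\ge1/2$. Let $P=S_k^+S_\ell^+$ and $Q=S_k^-S_\ell^-$. The expected values of $\phi$ for the four votes of $j$ are
\begin{equation}\label{votes}
\begin{aligned}
(+,1)&:\ R^3Q,&\qquad(+,0)&:\ Q/R+\Pr[x_k=x_\ell=(+,1)],\\
(-,1)&:\ R^3P,&\qquad(-,0)&:\ P/R+\Pr[x_k=x_\ell=(-,1)].
\end{aligned}
\end{equation}
The two probabilities are at most $P/R^6$ and $Q/R^6$ respectively. We claim that one of the four values is at most $1/R+4F/\sqrt R$.

Suppose first that a colleague, say $k$, is rigid against $-$. Then $F\ge R^5S_k^+$, so $P\le F/R^2$. The fine of $j$ himself gives $F\ge Q/(2R)$. Hence the vote $(-,0)$ has value at most $3F/R^3$.

Suppose now that neither colleague is rigid against $-$. If $k$ is open, then $F\ge\hat S_k^-S_j^+S_\ell^+/R$. If $k$ is rigid against $+$, then $F\ge R^5\hat S_k^-\ge R^2\hat S_k^-S_\ell^+$. In both cases $\hat S_k^-S_\ell^+\le2RF$. Likewise $\hat S_\ell^-S_k^+\le2RF$, and so
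\[P\,\hat S_k^-\hat S_\ell^-\le4R^2F^2 .\]
We have $\hat S_k^-\hat S_\ell^-\ge Q$. We also have $\hat S_k^-\hat S_\ell^-\ge R(Q-1)$, since two soft votes contribute at most $1$ to $Q$ and every other term gains a factor of at least $R$. Therefore
\[PQ\le4R^2F^2,\qquad P(Q-1)\le4RF^2 .\]
Let $a=\min\{P,Q\}$ and $b=\max\{P,Q\}$. The second inequality gives $a\le1+2\sqrt RF$. By (\ref{votes}) and the first inequality, some vote has value at most
\[\min\Big\{R^3a,\ \frac aR+\frac b{R^6}\Big\}\le\frac aR+\sqrt{\frac{ab}{R^3}}\le\frac1R+\frac{4F}{\sqrt R}.\]

This proves the claim. Weights are at most $2$, so $g_j\le2/R+8F/\sqrt R$. Sum over the three jurors and use $\sqrt R\ge48$.
\end{proof}

\subsection{Random transfers}

Each player draws his seats independently. A seat is rigid against each of its two parties with probability $\eta$, and open with probability $1-2\eta$. Its weights are independent and uniform on $[1,2]$. For a draw $\omega_j$, the \textbf{basic transfer} $\tau_j^0(\omega_j)$ consists of the sentence payments and the fines of $j$.

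The constants are chosen in this order:
\begin{equation}\label{const}
K=8nC,\quad\gamma=\frac{\epsilon}{K(1+D)},\quad\eta=\frac{\epsilon}{2qnK},\quad M=\frac{2K}{\gamma\,\eta^{3(n-1)}},\quad R=\max\{M,48^2\}.
\end{equation}
Here $D$ is the constant of Lemma~\ref{tube} below. It depends only on $n$, $\nu$ and the sizes of the sets $\Sigma_j$, so the choice is not circular.

\section{Equilibrium analysis}\label{sec:equilibrium}\label{sec:eq}

Fix a player $i$ and an arbitrary transfer $\tau_i$. For a draw $\omega$ of the other players, let $\Gamma(\omega)$ be the game updated by $\tau_i$ and their basic transfers. For a mixed profile $\delta$, let $U_i$ be the payoff of $i$, and let
\[X(\delta)=\sum_{z\text{ on the bench of }i}\E_\delta\,\phi_i(x_z),\]
where $x_z$ is the vote in seat $z$. This measures the distance from conviction. The probability that $i$ is not convicted is at most $X=X(\delta)$.

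\subsection{What a deviator can collect}

Let $\delta$ be an equilibrium of $\Gamma(\omega)$. For $j\in N$, let $B_j$ be the expectation of $\pi_j$ plus the net amount $j$ obtains from the sentence payments made by players other than $i$. Then $|B_j|\le C$ and $\sum_jB_j=W(\delta)\le n$. Let $MF_z$ be the expected fine in seat $z$, and $t_j$ the expected payment from $i$ to $j$.

For each $j\ne i$, consider a unilateral deviation that keeps the distribution of his votes outside the bench of $i$. Let $B_j'$ and $F_z'$, for his seats $z$ on the bench, be the values after this deviation. His other fines and the fines he receives do not change, and $i$ still pays him at least zero. As the deviation is unprofitable,
\[t_j\ge B_j'-B_j+M\sum_{z\text{ held by }j}(F_z-F_z'),\]
where $z$ ranges over the bench. Since $U_i=B_i+\frac M2\sum_zF_z-\sum_{j\ne i}t_j$, we obtain
\begin{equation}\label{master}
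U_i\le B_i+\sum_{j\ne i}(B_j-B_j')+M\sum_{z\text{ on the bench}}\big(F_z'-F_z/2\big).
\end{equation}

\begin{lemma}[Bounded gains]\label{cap}
In every equilibrium of every $\Gamma(\omega)$, $U_i\le K$. If the whole bench is rigid against $i$, then $U_i\le K-MX/2$.
\end{lemma}

\begin{proof}
In (\ref{master}), let every juror on the bench switch to a vote that minimizes his fine. The terms in $B$ total at most $(2n-1)C$. By Lemma~\ref{jury}, the last term is at most $6(n-1)M/R\le6(n-1)$. If the bench is rigid against $i$, then $F'_z=0$ and $\sum_zF_z\ge X$.
\end{proof}

Near conviction, open seats resemble rigid ones. Suppose $X\le1$, take a seat on the bench, and let $\bar\phi(x)$ be the expectation of $\phi(x;x',x'')$ over the colleagues' votes. Apply (\ref{votes}) with $i$ as the party $+$. Both colleagues vote $(i,1)$ with probability at least $1-X$. So $R^6(1-X)\le P\le R^6$, while $Q\le(X/R^5)^2$. Hence
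\begin{equation}\label{near}
\bar\phi(i,1)\le X/R,\qquad|\bar\phi(x)-\phi_i(x)|\le X\phi_i(x)\quad\text{for }x\ne(i,1).
\end{equation}

\begin{lemma}[Punishment]\label{punish}
If the bench of $i$ is open and $\delta$ is an equilibrium of $\Gamma(\omega)$ with $X\le1$, then $U_i\le m_i+\epsilon+KX$.
\end{lemma}

\begin{proof}
For $j\ne i$ let $d_j=\max_y\big(\Pr_\delta[\sigma_j=y]-p^i_j(y)\big)\ge0$, and let $d=\sum_jd_j$. The total variation distance between the law of $\sigma_j$ and $p_j^i$ is at most $sd_j$. So $\pi_i(\delta)\le m_i+sd$.

We use (\ref{master}) twice. Both times the bench votes are switched to $(i,1)$. By (\ref{near}) and $M\le R$ we have $MF'_z\le2X$, so the last term of (\ref{master}) is at most $6(n-1)X$.

First, change nothing else. Each deviation alters the outcome with probability at most $X$, so $B_j-B'_j\le2CX$. A convicted player receives no sentence payments, so $B_i\le\pi_i(\delta)+CX$. This gives
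\[U_i\le m_i+sd+KX .\]

Second, let $j$ also play $p_j^i$ and choose a guess that attains $d_{j^-}$. If the sentence for convicting $i$ applied at all outcomes, his net receipts from the bets would be $Ld_{j^-}$. It does apply with probability at least $1-X$, so $B'_j\ge Ld_{j^-}-2CX$. Since $\sum_jB_j\le n$, this gives
\[U_i\le n-Ld+KX .\]

Use the first bound if $d\le\epsilon/s$. Otherwise $Ld>n$, and the second bound applies because $m_i\ge0$.
\end{proof}

\subsection{Open and rigid benches}

It remains to find an equilibrium near conviction. There need not be one, since $\tau_i$ is arbitrary. We show that preventing it is expensive on average.

Let $\Theta=[1,2]^h$ be the set of weights of all seats not held by $i$. For $\theta\in\Theta$, let $\Gamma^{\rm o}(\theta)$ be the game in which all these seats are open. Let $\Gamma^{\rm r}(\theta)$ be the game in which the bench of $i$ is rigid against $i$ and the rest are open. Define
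\begin{align*}
Z&=\{\theta\in\Theta:\ \Gamma^{\rm r}(\theta)\text{ has an equilibrium with }X\ge\gamma\},\\
Z^+&=\Theta\cap\big((Z\cup\partial\Theta)+[-8\gamma,8\gamma]^h\big).
\end{align*}

The following is an elementary case of the volume bounds for neighbourhoods of semialgebraic sets \cite{YC}. What matters is that its constant does not depend on the size of the bribes or the fines.

\begin{lemma}[Thin neighbourhoods]\label{tube}
There is $D\ge0$, depending only on $n$, $\nu$ and the sizes of the sets $\Sigma_j$, such that $\vol Z^+\le\vol Z+D\gamma$ whenever $0<\gamma\le1/8$.
\end{lemma}

\begin{proof}
The payoff table of $\Gamma^{\rm r}(\theta)$ is affine in $\theta$. Treat all coefficients of this affine map, together with $R$ and $\gamma$, as free parameters. The sets $Y_0=Z\cup\partial\Theta$ then form one semialgebraic family. Let $Y_t$ be $Y_{t-1}$ thickened by $[-8\gamma,8\gamma]$ in coordinate $t$, for $t=1,\dots,h$. These sets also form semialgebraic families, and they lie in $[0,3]^h$.

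So there is $D_0$, independent of the parameters, such that each line in direction $t$ meets $Y_{t-1}$ in at most $D_0$ intervals. By Fubini's theorem, $\vol Y_t\le\vol Y_{t-1}+16\gamma D_03^{h-1}$. Now sum over $t$, use $\vol Y_0=\vol Z$ and $Z^+\subseteq Y_h$, and take the largest constant over $i$.
\end{proof}

\begin{lemma}[Comparison]\label{compare}
If $\theta\in\Theta\setminus Z^+$, then $\Gamma^{\rm o}(\theta)$ has an equilibrium with $X\le\gamma$.
\end{lemma}

\begin{proof}
Let $\lambda(\delta)$ be $0$ if $X(\delta)\le\gamma$, be $1$ if $X(\delta)\ge2\gamma$, and be $X(\delta)/\gamma-1$ in between. Consider the game
\[\Gamma^\delta=(1-\lambda(\delta))\,\Gamma^{\rm o}(\theta)+\lambda(\delta)\,\Gamma^{\rm r}(\theta).\]
It depends continuously on $\delta$. By Kakutani's theorem, some $\delta$ is an equilibrium of $\Gamma^\delta$. If $X\le\gamma$ we are done. If $X\ge2\gamma$ then $\theta\in Z$, which is excluded.

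Suppose $\gamma<X<2\gamma$. In a seat on the bench, the expected fine of vote $x$ in $\Gamma^\delta$ is $M\theta(x)\psi(x)$, where $\psi=(1-\lambda)\bar\phi+\lambda\phi_i$. The bounds (\ref{near}) hold for $\psi$ too. For $x\ne(i,1)$ put
\[\theta'(x)=\frac{\theta(x)\psi(x)-\theta(i,1)\psi(i,1)}{\phi_i(x)} .\]
Do this in every seat on the bench, and leave all other weights unchanged. Then $\|\theta'-\theta\|_\infty\le4X\le8\gamma$. Since $\theta\notin Z^+$, we have $\theta'\in\Theta\setminus Z$.

At $\delta$, the expected fines of a seat's four votes in $\Gamma^\delta$ and in $\Gamma^{\rm r}(\theta')$ differ by a common constant. The fines that players receive also differ between these games, but do not depend on the recipient's strategy. So all players have the same best replies to $\delta$ in both games. Thus $\delta$ is an equilibrium of $\Gamma^{\rm r}(\theta')$ with $X\ge\gamma$, contradicting $\theta'\notin Z$.
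\end{proof}

\begin{proposition}[Deterrence]\label{deter}
Let $w(\omega)$ be the lowest equilibrium payoff of $i$ in $\Gamma(\omega)$. For every $\tau_i$,
\[\E_\omega\,w(\omega)\le m_i+3\epsilon .\]
\end{proposition}

\begin{proof}
Let $\alpha\ge1-2q\eta$ be the probability that all seats not held by $i$ are open. The pattern of seats in $\Gamma^{\rm r}$ has probability at least $\alpha\eta^{3(n-1)}$. The weights are independent of the pattern and uniform on $\Theta$, which has volume $1$.

By Lemma~\ref{cap}, $w\le K$ always, and $w\le K-M\gamma/2$ in $\Gamma^{\rm r}(\theta)$ for $\theta\in Z$. By Lemmas~\ref{punish} and~\ref{compare}, $w\le m_i+\epsilon+K\gamma$ in $\Gamma^{\rm o}(\theta)$ for $\theta\notin Z^+$. Therefore
\[\E w\le m_i+\epsilon+K\gamma+(1-\alpha)K+\alpha K\vol Z^+-\alpha\eta^{3(n-1)}\frac{M\gamma}2\vol Z .\]
By (\ref{const}), the last term is $-\alpha K\vol Z$. Lemma~\ref{tube} now gives
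\[\E w\le m_i+\epsilon+K(1+D)\gamma+2q\eta K\le m_i+3\epsilon .\qedhere\]
\end{proof}

In words, whatever the deviator gains by upsetting open benches he loses to rigid ones, except on a thin set of weights.

\subsection{Proof of the folk theorem}

\begin{proof}[Proof of Theorem~\ref{main}, part 1]
\emph{Play after basic transfers.} Call a draw of all players \emph{calm} if each jury has at most one rigid seat. Designate a party $c_e$ in each pair, with $c_{\{j,j+1\}}=j$. After a calm draw, let open jurors vote $(c_e,1)$, let jurors rigid against $c$ vote $(c,1)$, and let $\delta^*$ be played in $\G$.

No fine is paid, since each open juror votes firmly and agrees with a colleague. For each $i$, two jurors of $\{i-1,i\}$ name $i-1$. So nobody is convicted, even after a unilateral deviation. By the choice of sentence payments, this is an equilibrium with payoffs $u$.

Select semialgebraically an equilibrium for each profile of basic transfers. When the profile comes from a calm draw, select one that has payoffs $u$ and induces $\delta^*$. By Lemma~\ref{cap}, applied to each player in turn, every selected payoff is at most $K$. Payoffs sum to at least zero, so each is at least $-(n-1)K$. As $0\le u_j\le n$, each differs from $u_j$ by at most $nK$.

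\emph{Making the players willing to randomize.} Let $H_j(\tau_j^0)$ be the expected selected payoff of $j$ when he uses the basic transfer $\tau_j^0$ and the others draw theirs. Whatever $j$ has drawn, the whole draw is calm if the others' seats are all open. This has probability at least $1-2q\eta$. Hence
\[|H_j(\tau^0_j)-u_j|\le2q\eta\,nK=\epsilon .\]
Add to $\tau_j^0$ an unconditional \textbf{fee} to player $j+1$, equal to $H_j(\tau^0_j)-u_j+\epsilon\in[0,2\epsilon]$. Call the resulting transfers \emph{regular}, and let $\mu_j$ be their distribution. It has bounded support.

Fees do not change the equilibria of the second phase. Moreover the fee can be read off a regular transfer. It is the minimum, over outcomes, of the payment to $j+1$ in excess of the sentence payment, because at some outcome $j$ pays no fine. So the regular transfers form a Borel set, and each determines its basic transfer.

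\emph{Continuation.} If all transfers are regular, play the equilibrium selected for their basic transfers. If exactly one is irregular, play a semialgebraically selected equilibrium that is worst for its author. Otherwise use any semialgebraic selection of equilibria.

Let $\kappa_j\in[0,2\epsilon]$ be the expected fee that $j$ receives. Every regular transfer gives him exactly $u_j-\epsilon+\kappa_j$. By Proposition~\ref{deter}, an irregular one gives him at most $m_j+3\epsilon+\kappa_j$, which is no larger. We therefore have a solution. Its payoffs are within $\epsilon$ of $u$, and the draw is calm with probability at least $1-2q\eta\ge1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 2]
A player who offers nothing gets at least $m_i$ in every continuation equilibrium, and transfers preserve welfare. So solution payoffs lie in the closed set $V(\G)$. Also $\sum_im_i\le\max W$, because $\G$ has a Nash equilibrium.

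Suppose $\sum_im_i<\max W$. Then $V(\G)$ is convex and contains a point with all $u_i>m_i$, so such points are dense in it. Each has $\sum_iu_i=W(\delta^*)$ for some $\delta^*$, as the set of mixed profiles is connected. Part 1 applies.

Suppose $\sum_im_i=\max W$. Then $V(\G)=\{m\}$. Let everyone offer nothing, and use any Borel selection of equilibria. After a deviation by $i$, each other player still gets at least $m_j$, which leaves at most $m_i$ for $i$. This is a solution.
\end{proof}

\section{An integrated framework}\label{sec:int}

Throughout this section $\nu$ is as in Theorem~\ref{main}, for the game to which the theorem is applied.

\paragraph{Replacing the principal}
A \emph{bystander} is a player with one strategy and payoff zero in $\G$. He makes offers and sets spare variables like everyone else, and he can be bribed like everyone else.

\begin{corollary}[Efficiency]
With at least five players, there are solutions whose welfare is arbitrarily close to $\max W$. If $2\le n<5$ and $5-n$ bystanders are added, every $u\in V(\G)$ is a limit of solution payoffs, with the bystanders' payoffs tending to zero.
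\end{corollary}

\begin{proof}
$V(\G)$ contains a point with total $\max W$. Bystanders have minmax value zero, and change neither $W$ nor the other minmax values.
\end{proof}

\paragraph{Redistributive taxes}
Turrini \cite{T} proposes studying side-payments together with taxes that are redistributed. Consider a principal who replaces $\pi$ by payoffs $\pi'$ with the same welfare at every outcome, and let $m'_i$ be the new minmax values.

\begin{corollary}[Efficiency by redistribution]
Let $n\ge5$ and let $W$ be non-constant. All solutions of the taxed game have welfare $\max W$ if and only if $\sum_im_i'=\max W$. Some redistribution achieves this.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, the infimum of welfare over solutions is $\max\{\min W,\sum_im'_i\}$. For the last claim, let $\sigma^*$ maximize $W$. At each outcome $\sigma$, give $W(\sigma^*)/n$ to each player with $\sigma_i=\sigma^*_i$, and split the remaining welfare equally among the other players, if there are any. Each player can then guarantee $W(\sigma^*)/n$.
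\end{proof}

\paragraph{Goal-directed agents}
In a strategic game with goals \cite{T}, each player also has a set $G_i\subseteq\prod_j\Sigma_j$ of goal states. Suppose that these are rewarded by a boost fixed before the offers, of any size, and that transfers are added to the boosted utilities. Then Theorem~\ref{main} applies directly to the induced strategic game.

The stronger, \emph{lexicographic} preferences of \cite{T} compare lotteries first by the probability of reaching $G_i$ and then by expected payoff. Under them, Nash equilibria need not exist. We define solutions as before, using these preferences in both phases.

\begin{corollary}[Lexicographic preferences]
Let $n\ge5$. Suppose there are nonempty $\Sigma'_i\subseteq\Sigma_i$ such that, whenever $\sigma_{-i}\in\prod_{j\ne i}\Sigma'_j$, we have $\sigma\in G_i$ if and only if $\sigma_i\in\Sigma_i'$. Let $\G'$ be the restriction of $\G$ to these sets. Then every point of $V(\G')$ is a limit of the payoffs of lexicographic solutions in which all goals are met with probability one. If $G_i=\Sigma'_i\times\prod_{j\ne i}\Sigma_j$ for all $i$, the closure of all lexicographic solution payoffs is exactly $V(\G')$.
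\end{corollary}

\begin{proof}
After any transfers, a Nash equilibrium of the restricted game is a lexicographic equilibrium of the whole game, since leaving $\Sigma'_i$ loses the goal. Take a solution of $\G'[\nu]$, extend its transfers by zero, and after any $\tau$ play its continuation for the restriction of $\tau$. All goals are always met, so players compare transfers by expected payoff alone.

Under the last hypothesis, every lexicographic equilibrium of every subgame is supported on the sets $\Sigma'_i$. So a player who offers nothing gets at least his minmax value in $\G'$, and welfare lies in its range over $\G'$.
\end{proof}

Some restriction on goals is needed. Suppose that the goal of player 1 is a particular choice by player 2, who has no goal. By offering enough, player 1 obtains that choice with probability arbitrarily close to one, however the others randomize. If he ranks his goal above any sum of money, he cannot be held to his minmax goal probability of zero. This is the mechanism behind the non-survival results of \cite{T}. Our theorem makes no claim about boosts that are recomputed after the transfers.

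\section{Variants: two players and no spare variables}\label{sec:var}

Randomization and spare variables do not yield a folk theorem for two players.

\begin{proposition}[Two players]
In the game
\[\begin{array}{c|cc}&\text{on}&\text{off}\\\hline\text{on}&100,100&0,199\\\text{off}&199,0&0,0\end{array}\]
the point $(100,100)\in V(\G)$ is not a limit of solution payoffs, whatever the number of spare variables.
\end{proposition}

\begin{proof}
Suppose that solutions have payoffs $u\to(100,100)$. Then $(\text{on},\text{on})$ is played with probability $1-o(1)$. Write $\tau_1,\tau_2$ for the payments of each player to the other.

Let $v(\tau_2)$ be the value of the zero-sum game in which player 1 maximizes $\pi_1+\tau_2$. Let $\rho=\rho(\tau_2)$ be a Borel selection of optimal strategies of player 2. Player 1 can offer nothing, so $\E v\le u_1$. Since $v\ge199\rho(\text{on})$, we get $\E\rho(\text{off})\ge99/199-o(1)$.

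On the equilibrium path, player 2 could answer $\delta_1=\delta_1(\tau)$ with $\rho$. This would give him at least $W(\delta_1,\rho)-v+\tau_1(\delta_1,\rho)$. As $W\ge199$ when player 1 is on,
\[\E\,\tau_1(\delta_1,\rho)\le u_1+u_2-\E\,W(\delta_1,\rho)\le1+o(1).\]

For an off-strategy $b\in A_2$, let $\ell(\tau_1,b)$ be the smaller of $20$ and the least value of $\tau_1(a,b)$ over on-strategies $a\in A_1$. Then
\[\sum_b\rho(b)\ell(\tau_1,b)\le\tau_1(\delta_1,\rho)+20\,\delta_1(\text{off}).\]
Take expectations and use the independence of $\tau_1$ and $\rho$. Some $b$ has $\E\,\ell(\tau_1,b)\le199/99+o(1)$, and so $\Pr[\ell(\tau_1,b)<20]\ge0.89-o(1)$.

Let player 2 now offer $20$ whenever player 1 is on, and a further $\Lambda$ whenever he himself does not play $b$. By playing $b$ he always secures at least zero. As $\Lambda\to\infty$, $b$ is strictly dominant with probability tending to one. If it is, and if $\ell(\tau_1,b)<20$, then player 1 plays on and player 2 gets at least $179$. Hence $u_2\ge0.89\cdot179-o(1)$, a contradiction.
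\end{proof}

Nor can the spare variables be dropped, however many players there are.

\begin{proposition}[No spare variables]
For every $n\ge3$ there is a game $\G$ for which some point of $V(\G)$ is not a limit of solution payoffs of $\G[0]$.
\end{proposition}

\begin{proof}
Let $\Sigma_i=\{0,1\}$. When all play $0$, each player gets $-1$. When all play $1$, player 1 gets $-2^{n-1}$ and the others get $-1$. All other payoffs are zero.

By the inequality of arithmetic and geometric means, the profile $p^i$ that attains $m_i$ is unique. In $p^1$ everyone else plays $1$ with probability $1/3$, and in $p^i$ for $i\ne1$ with probability $1/2$. Against $p^i$, both strategies of $i$ yield $m_i$. No profile agrees with both $p^1$ and $p^2$. By compactness, the welfare of Nash equilibria of $\G$ is therefore bounded away from $\sum_im_i$. On the other hand $m\in V(\G)$.

Suppose that solution payoffs tend to $m$. Let $v_i(\tau_{-i})\ge m_i$ be the minmax value of $i$ when the payments he receives are added to $\pi_i$. He can offer nothing, so $\E v_i\to m_i$, and $v_i\to m_i$ in probability.

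When $v_i$ is near $m_i$, a profile attaining it is near $p^i$, and both strategies of $i$ receive small expected payments against it. Since $p^i$ has full support, all payments to $i$ are then small. So all transfers tend to zero in probability, and play approaches the set of Nash equilibria of $\G$. Expected welfare cannot then tend to $\sum_im_i$.
\end{proof}

\section{Conclusion}\label{sec:conc}

With five or more players, randomized offers and enough spare variables, the closure of the payoffs sustained by one round of side-payments is determined by feasibility and the minmax values alone (Theorem~\ref{main}). The agents need no principal, no trusted party and no contracts that refer to other contracts. A principal who only redistributes affects this set solely through the minmax values.

Several questions remain. We do not know whether the theorem holds with three or four players, whether deterministic offers suffice, or which points of $V(\G)$ are attained exactly. Our fines are very large, so the construction does not cover the budget constraints of \cite{T}. Finally, it is natural to ask what replaces the minmax value when agents with interdependent goals rank them above any payment.

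\end{document}
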